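# A Short Convergence Proof for Stochastic Conditional Gradient Methods under the μ-KL Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Islamov et al. (2026) derive their batch size scaling rule from a last-iterate guarantee for the stochastic conditional gradient method with momentum under a $\mu$-Kurdyka–Łojasiewicz ($\mu$-KL) condition. We prove this guarantee, with the same parameters and constants, from one differential inequality along the polygonal path through the iterates. The proof uses smoothness once, and it needs neither the descent lemma nor a recursion for the momentum error. It requires the assumptions only on a convex set containing the iterates. This matters because, on the whole space, they are known to force a constant objective, a fact for which we also give a shorter proof.

## 1 Introduction

A training run with $T$ tokens, batch size $B$ and sequence length $S$ makes $K=T/(BS)$ updates. Larger batches therefore reduce noise but leave fewer steps. Islamov et al. (2026) quantify this tradeoff for the stochastic conditional gradient (SCG) method and arrive at the batch–sequence–token (BST) rule $BS\asymp T^{2/3}$. The rule rests on their main theorem, which bounds the number of steps needed to reach $\mathbb E[f(x_K)-f^\star]\le\varepsilon$.

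Their proof unrolls a recursion for the momentum error and inserts the result into a second recursion, obtained from the descent lemma. It then unrolls that recursion and tunes five terms. This leads us to ask: *how much of this argument does the theorem need?*

We join consecutive iterates by segments and apply the $\mu$-KL inequality at the moving point. The chain rule is exact, so there is no Taylor remainder. The only error is the distance between the momentum and the gradient at that point. Since the momentum is an average of past stochastic gradients, this distance is controlled by their mean age and the variance of the average.

The paper makes two contributions.

- **A three-step proof at full strength.** We recover the explicit form of the theorem, drop one of its conditions on $K$, and obtain error $7\varepsilon/8$. The BST bound follows by substitution.
- **Both the local and the global assumptions.** The proof applies when the assumptions hold only on the ball in which SCG moves, where nonconstant examples exist. For the degenerate whole-space case, we give a separate argument of a few lines. The main proof does not use it.

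## 2 Related Works

**Momentum in normalized and conditional gradient methods.** The usual template combines the descent lemma with an unrolled recursion for the momentum error, as in Cutkosky and Mehta (2020). Fatkhullin et al. (2023) obtain an $\tilde{\mathcal O}(\varepsilon^{-3})$ rate for normalized momentum under gradient domination. Pethick et al. (2025) analyze SCG in general norms, Kovalev (2025) treats star-convex objectives, and Hübler et al. (2026) extend the template to heavy-tailed noise.

The closest proof is that of Islamov et al. (2026), which adapts Kovalev's. We keep their lower bound on $\eta-\|x_k\|$. We also keep two standard tools of this literature: the estimate for a linear minimization oracle with inexact input, and the separation of bias from martingale noise. Writing momentum as a weighted sum is standard as well (see, e.g., Do et al., 2026, Section 2.1). All of these are proved below.

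**Continuous-time arguments.** The Frank–Wolfe flow for convex objectives has a short analysis by a differential inequality (Jacimovic and Geary, 1999; Chen et al., 2021). Interpolated iterates solve only a perturbed flow, an obstacle that Hough (2026) discusses for variational inequalities. Our observation is that, for SCG, this perturbation needs no separate estimate: it adds at most one step to the age of each gradient in the momentum.

Related devices appear elsewhere. Cutkosky et al. (2023) integrate the gradient along a step in place of a Taylor bound. Vempala and Wibisono (2019) apply a log-Sobolev inequality along an interpolation of the Langevin algorithm.

**Global KL assumptions.** Masiha et al. (2026, Theorem 2.1) show that a function on $\mathbb R^d$ with Lipschitz gradient is constant if $f-f^\star\le\tau\|\nabla f\|_2^p$ holds everywhere for some $p\in[1,2)$. They use global existence of the gradient ascent flow and a blow-up argument. Proposition 1 below is their case $p=1$, and only its proof is ours.

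## 3 Problem Formulation and Assumptions

The goal is to minimize a continuously differentiable function $f$ on a Euclidean space $\mathcal X$, where $f^\star=\inf f>-\infty$. Besides the Euclidean norm $\|\cdot\|_2$, the space carries an arbitrary norm $\|\cdot\|$, whose dual is $\|v\|_*=\sup_{\|u\|\le1}\langle v,u\rangle$.

> **Algorithm 1 (SCG).** Given $x_0,m_0\in\mathcal X$, $\alpha\in(0,1]$, $\beta\in(0,1)$ and $\eta>0$, compute for $k=0,\dots,K-1$
> $$
> \begin{aligned}
> m_{k+1}&=(1-\alpha)m_k+\alpha g(x_k;\xi_k),\\
> d_{k+1}&\in\arg\min_{\|d\|\le1}\langle m_{k+1},d\rangle,\\
> x_{k+1}&=(1-\beta)x_k+\beta\eta d_{k+1}.
> \end{aligned}
> $$

The point $x_0$ is deterministic, the samples $\xi_k\sim\mathcal D$ are independent, and ties are broken by a fixed measurable rule.

Let $\mathcal C\subseteq\mathcal X$ be a convex set containing all iterates. Islamov et al. (2026) take $\mathcal C=\mathcal X$. When $\|x_0\|\le\eta$, the ball $\{\|x\|\le\eta\}$ also qualifies, because each update is a convex combination of two of its points. We assume the following, with $L,\rho,\mu>0$ and $\sigma\ge0$.

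**Assumption 1 (smoothness).** For all $x,y\in\mathcal C$,
$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|.\tag{A1}$$

**Assumption 2 (norm comparison).** For all $v\in\mathcal X$,
$$\|v\|_*\le\rho\|v\|_2.\tag{A2}$$

**Assumption 3 ($\mu$-KL).** For all $x\in\mathcal C$,
$$\|\nabla f(x)\|_*\ge\mu(f(x)-f^\star).\tag{A3}$$

**Assumption 4 (noise).** For all $x\in\mathcal C$,
$$\mathbb E[g(x;\xi)]=\nabla f(x),\qquad \mathbb E\|g(x;\xi)-\nabla f(x)\|_2^2\le\sigma^2.\tag{A4}$$

We introduce $\mathcal C$ because of the following fact, proved in Appendix B.

**Proposition 1** (Masiha et al., 2026)**.** *If (A1) and (A3) hold with $\mathcal C=\mathcal X$, then $f\equiv f^\star$.*

This already settles the theorem under its literal whole-space hypotheses, but it says nothing about the algorithm. On the ball, nonconstant objectives are allowed. For example, $f(x)=\cosh(\mu x)-1$ satisfies (A3) on $\mathbb R$, and it satisfies (A1) on $[-\eta,\eta]$ with $L=\mu^2\cosh(\mu\eta)$. The analysis below holds for every choice of $\mathcal C$.

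## 4 Theoretical Analysis

We first state the guarantee with numerical constants suppressed, writing $\tilde{\mathcal O}$ when logarithms are suppressed too. Appendix A contains the explicit statement and its complete proof.

**Theorem 1** (Islamov et al., 2026, for $\mathcal C=\mathcal X$)**.** *Assume (A1)–(A4) and $m_0=g(x_0;\xi_0)$. There are parameters*
$$\beta=\mathcal O\Big(\frac1K\Big),\qquad \eta=\tilde{\mathcal O}\Big(\frac1\mu\Big),\qquad \alpha=\min\Big\{1,\mathcal O\Big(\frac{(\varepsilon\mu)^2}{(\rho\sigma)^2}\Big)\Big\},$$
$$K=\tilde{\mathcal O}\left(\max\left\{1,\frac{L}{\varepsilon\mu^2},\frac{\rho\sigma}{\varepsilon\mu},\frac{L(\rho\sigma)^2}{\mu(\varepsilon\mu)^3},\frac{(\rho\sigma)^3}{(\varepsilon\mu)^3}\right\}\right)$$
*for which Algorithm 1 attains $\mathbb E[f(x_K)-f^\star]\le\varepsilon$, provided $2\|x_0\|\le\eta$.*

Let $x(t)$ be the polygonal path with $x(k)=x_k$, and let $h(t)=f(x(t))-f^\star$. The proof establishes, for an explicit rate $q>0$,
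$$\boxed{\,h'(t)\le-q\,h(t)+2\beta\eta\,\|m_{k+1}-\nabla f(x(t))\|_*\qquad(k<t<k+1).\,}$$
It then bounds the expectation of the last norm and integrates.

**Remark 1.** Three parts of the earlier proof are no longer needed.

1. *The descent lemma.* The earlier proof uses smoothness for a Taylor remainder and again for the momentum drift. Here it is used once, which leaves one fewer error term to tune.
2. *The recursion for the momentum error.* Its unrolled form has an initial term, a drift sum and a noise sum. We compare each past gradient directly with $\nabla f(x(t))$, and the initial sample is simply one term of the average.
3. *The recursion for the function value.* Unrolling it requires $1-q\ge0$. The integrating factor $e^{qt}$ is positive for every $q$, so no such condition arises.

Substituting $K=T/(BS)$ gives the bound behind the BST rule.

**Corollary 1 (BST bound).** *If $\sigma^2=\sigma_\star^2/(BS)$, the accuracy guaranteed by Theorem 1 after $K=T/(BS)$ steps is*
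$$\varepsilon=\tilde{\mathcal O}\left(\max\left\{\frac{LBS}{\mu^2T},\ \Big(\frac{L\rho^2\sigma_\star^2}{\mu^4T}\Big)^{1/3},\ \frac{\rho\sigma_\star}{\mu(T^2BS)^{1/6}}\right\}\right).$$

The first two terms agree at $BS=(T\mu\rho\sigma_\star/L)^{2/3}$, the scale recommended by Islamov et al. (2026).

## 5 Conclusion

Along the polygonal path of SCG, the discretization error and the lag of the momentum are a single quantity. Estimating it once reduces the $\mu$-KL convergence theorem to the chain rule, a bound on a weighted average, and one integration, with no loss in the constants.

## Limitations and Future Work

We simplify the proof and do not improve the rate. The argument uses (A3) on the segments between iterates as well as at the iterates. The constants $L$ and $\mu$ depend on $\mathcal C$, and $L$ can grow quickly with the radius, as the example in Section 3 shows. It would be useful to assume (A3) only on the initial sublevel set, which stochastic iterates may leave.

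# Appendix

## A In-Expectation Convergence of SCG

**Theorem A.1 (Full statement of Theorem 1).** *Assume (A1)–(A4) and $m_0=g(x_0;\xi_0)$. Fix $c>0$, $\Delta\ge f(x_0)-f^\star$ and $0<\varepsilon<2\Delta$, and put $\ell=\log(2\Delta/\varepsilon)$. Suppose that*
$$\beta=\frac cK,\qquad \eta=\frac{2e^{3c/2}}{\mu c}\,\ell,\qquad 2\|x_0\|\le\eta,\qquad \alpha=\min\left\{1,\frac{(\varepsilon\mu)^2}{(32\rho\sigma)^2e^{3c}}\right\},$$
*where the integer $K$ satisfies $K\ge2c$ and*
$$K\ge\ell\,\max\left\{\frac{128Le^{3c}}{\varepsilon\mu^2},\ \frac{32\rho\sigma e^{3c/2}}{\varepsilon\mu},\ \frac{128Le^{6c}(32\rho\sigma)^2}{\mu(\varepsilon\mu)^3},\ \frac{(32\rho\sigma e^{3c/2})^3}{(\varepsilon\mu)^3}\right\}.\tag{1}$$
*Then $\mathbb E[f(x_K)-f^\star]\le7\varepsilon/8$.*

**Remark A.1.** The full statement of Islamov et al. (2026) takes $\mathcal C=\mathcal X$ and $\Delta=f(x_0)-f^\star$, also requires $K\ge\ell/2$, and concludes with $\varepsilon$. The condition $\varepsilon<2\Delta$ only says that $\eta>0$. We read $\alpha=1$ when $\sigma=0$, and $0^0=1$.

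*Proof.* Put
$$\theta=e^{-3c/2},\qquad \delta=2\beta\eta,\qquad q=\frac{\theta\mu\delta}{4}=\frac{\ell}{K}.$$
Let $x(t)$, $0\le t\le K$, interpolate the iterates linearly, so that $x(t)\in\mathcal C$. Write $h(t)=f(x(t))-f^\star$, and $r(t)=\|m_{k+1}-\nabla f(x(t))\|_*$ for $k\le t<k+1$.

**Step 1: differentiate.** The update and the triangle inequality give $\eta-\|x_{k+1}\|\ge(1-\beta)(\eta-\|x_k\|)$. Since $\beta\le1/2$, we have $1-\beta\ge e^{-3\beta/2}$, and so
$$\eta-\|x_k\|\ge\theta\eta/2\qquad(0\le k\le K).\tag{2}$$
In particular, the velocity $\beta(\eta d_{k+1}-x_k)$ of the path has norm at most $\delta$.

Fix $t\in(k,k+1)$ and let $G=\nabla f(x(t))$. Because $\langle m_{k+1},d_{k+1}\rangle=-\|m_{k+1}\|_*$ and $\|d_{k+1}\|\le 1$,
$$\langle G,d_{k+1}\rangle\le-\|m_{k+1}\|_*+r(t)\le-\|G\|_*+2r(t).$$
Hence
$$h'(t)=\beta\langle G,\eta d_{k+1}-x_k\rangle\overset{(a)}{\le}-\beta(\eta-\|x_k\|)\|G\|_*+\delta r(t)\overset{(b)}{\le}-q\,h(t)+\delta r(t),\tag{3}$$
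where (a) uses the preceding display and $-\langle G,x_k\rangle\le\|G\|_*\|x_k\|$, and (b) uses (2) and (A3).

**Step 2: average.** Since $m_1=g(x_0;\xi_0)$, we have $m_{k+1}=\sum_{j=0}^kw_j\,g(x_j;\xi_j)$ with $w_0=(1-\alpha)^k$ and $w_j=\alpha(1-\alpha)^{k-j}\le\alpha$ for $j\ge1$. The partial sums are $w_0+\dots+w_i=(1-\alpha)^{k-i}$. Thus the weights sum to one, and
$$\sum_{j=0}^kw_j(k+1-j)=\sum_{i=0}^k(1-\alpha)^{k-i}\le\frac1\alpha,\qquad \sum_{j=0}^kw_j^2\le\alpha+(1-\alpha)^{2k}.$$
By (A4), the errors $\zeta_j=g(x_j;\xi_j)-\nabla f(x_j)$ are martingale differences, so $\mathbb E\|\sum_jw_j\zeta_j\|_2^2\le\sigma^2\sum_jw_j^2$. Therefore
$$
\begin{aligned}
\mathbb E\,r(t)&\le\sum_{j=0}^kw_j\,\mathbb E\|\nabla f(x_j)-G\|_*+\mathbb E\Big\|\sum_{j=0}^kw_j\zeta_j\Big\|_*\\
&\overset{(c)}{\le}\frac{L\delta}{\alpha}+\rho\sigma\sqrt\alpha+\rho\sigma(1-\alpha)^k,
\end{aligned}\tag{4}
$$
where (c) uses (A1) with $\|x_j-x(t)\|\le\delta(k+1-j)$ for the first sum, and (A2) with Jensen's inequality for the second.

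**Step 3: integrate.** On every sample path, $h$ is continuous and piecewise $C^1$. Multiplying (3) by $e^{qt}$ and integrating gives
$$h(K)\le e^{-qK}\Delta+\delta\int_0^Ke^{-q(K-t)}r(t)\,dt,$$
and $e^{-qK}\Delta=\varepsilon/2$. Take expectations and insert (4). For its two constant terms, use $\int_0^Ke^{-q(K-t)}dt\le1/q$. For its last term, use $e^{-q(K-t)}\le1$ and $\sum_k(1-\alpha)^k\le1/\alpha$. With $\delta=4q/(\theta\mu)$, we obtain
$$\mathbb E\,h(K)\le\frac\varepsilon2+\frac{L\delta^2}{q\alpha}+\frac{\delta\rho\sigma\sqrt\alpha}{q}+\frac{\delta\rho\sigma}{\alpha}=\frac\varepsilon2+\frac\varepsilon8\left(\frac{qP}{\alpha}+R\sqrt\alpha+\frac{qR}{\alpha}\right),$$
where
$$P=\frac{128L}{\theta^2\varepsilon\mu^2},\qquad R=\frac{32\rho\sigma}{\theta\varepsilon\mu}.$$
In this notation $\alpha=\min\{1,R^{-2}\}$, and (1) reads $1/q\ge\max\{P,R,PR^2,R^3\}=\max\{P,R\}/\alpha$. Each of the three terms in parentheses is therefore at most one. ∎

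**Corollary A.1 (Full statement of Corollary 1).** *Let $\sigma^2=\sigma_\star^2/(BS)$, $K=T/(BS)$ and $\bar\ell=\max\{1,\ell\}$. Theorem A.1 remains valid with (1) replaced by*
$$\varepsilon\ge\bar\ell\,\max\left\{\frac{128e^{3c}LBS}{\mu^2T},\ \Big(\frac{128e^{6c}L(32\rho\sigma_\star)^2}{\mu^4T}\Big)^{1/3},\ \frac{32e^{3c/2}\rho\sigma_\star}{\mu(T^2BS)^{1/6}}\right\}.$$

*Proof.* The three entries equal $\varepsilon P/K$, $\varepsilon(PR^2/K)^{1/3}$ and $\varepsilon R/K^{1/3}$. Hence $K\ge\max\{\bar\ell P,\bar\ell^3PR^2,\bar\ell^3R^3\}$, and also $K\ge K^{1/3}\ge\bar\ell R$. Together these imply (1). ∎

## B The Whole-Space Case

*Proof of Proposition 1.* Let $F=f-f^\star\ge0$ and $M=\sup F$. Integrating (A1) along a segment gives
$$|F(x+v)-F(x)-\langle\nabla f(x),v\rangle|\le\tfrac L2\|v\|^2.$$
Minimize and maximize $\langle\nabla f(x),v\rangle$ over $\|v\|\le\mu F(x)/L$, and apply (A3). For every $x$, this yields
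$$0\le F(x)-\frac{\mu^2}{2L}F(x)^2,\qquad M\ge F(x)+\frac{\mu^2}{2L}F(x)^2.$$
The first inequality shows that $M\le2L/\mu^2<\infty$. Taking the supremum in the second gives $M\ge M+\mu^2M^2/(2L)$, so $M=0$. ∎
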